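# LZQ: Learning Ideal Transition Probabilities in Stochastic Environments from Arbitrarily Weak Inertia

Claude

*Autonomous unpublished manuscript*

## Abstract

I2Q lets each agent of a team learn its part of the optimal joint policy from its own replay buffer, without seeing the actions of the others. Its main theorem requires a deterministic environment. Later guarantees for stochastic environments require the team to follow a data-collection protocol. We propose lag-zero Q-learning (LZQ), an off-policy method that recovers the ideal transition probabilities of I2Q in every finite stochastic environment. Besides coverage and slowly changing policies, it needs only inertia: on returning to a state, each agent repeats its previous action with some probability. This probability may be unknown, different for each agent, and arbitrarily small. When it is zero, recovery is impossible in general. We also determine the cost. For a fixed team size and discount factor, if actions are held for $H\ge2$ visits on average, the sample complexity at accuracy $\varepsilon$ grows as the number of joint actions raised to the power $\Theta(1+(H\varepsilon^2)^{-1/4})$.

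## 1 Introduction

In fully decentralized multi-agent reinforcement learning, an agent observes the state, its own action and a shared reward. When it sees a good outcome, it cannot tell whether its teammates acted well or the environment was kind. It should be optimistic about the first cause and average over the second.

Jiang and Lu [1] formalized this by the *ideal transition probabilities*, those an agent would face if its teammates always completed its action optimally. Their main result (Theorem 2 of [1]) obtains them from the agent's own buffer when the environment is deterministic. For stochastic environments, their error bound does not vanish with more data. The survey [2] lists obtaining the ideal transition probabilities in that case as an open question.

We answer this question while keeping the off-policy character of I2Q. The learner does not know how many teammates it has, what their actions or policies are, or when they switch actions. Under inertia, outcomes at nearby visits to a state are correlated. At lag zero, these correlations would describe many independent outcomes of a single joint action. Lag zero is never observed, but it can be reached by extrapolation from positive lags.

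The resulting method, ***lag-zero Q-learning*** (**LZQ**), has a finite-sample guarantee that allows all agents to adapt simultaneously (Theorem 1). With one universal parameter schedule, it converges almost surely for any positive inertia (Theorem 2). The exponent in its sample complexity is optimal up to a constant factor (Theorem 4). Without inertia, determinism can be relaxed exactly to linear independence of the possible transition laws (Theorem 3).

## 2 Related Work

**Decentralized learning.** Distributed Q-learning [3] and I2Q [1] are off-policy and are optimal in deterministic environments. Best possible Q-learning [4] gives an operator that converges in stochastic environments when exact expectations are available. Its tabular implementation estimates them in common epochs during which all agents keep deterministic policies. Yongacoglu, Arslan and Yüksel reach team optimality with long synchronized exploration phases [5], and equilibrium with long unsynchronized ones [6]. Xu, Bi and Chang [7] obtain square-root regret when all agents run the same deterministic algorithm, so that each can compute the joint action. In all these stochastic results, the teammates' behavior is either known or frozen long enough to be evaluated. We need neither, and the joint action may change at most visits. If a team can agree on a protocol, the rates of [7] are much better than ours. Theorem 4 shows that this difference is unavoidable.

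**Hidden Markov models.** That dependence helps identification is known. Alexandrovich, Holzmann and Leister [8] identify a time-homogeneous hidden Markov model with an ergodic full-rank transition matrix and distinct emission laws. This already gives identifiability in our problem when the policies are fixed and all joint actions have different transition laws. Sharp rates are known for two hidden states [9, 10]. We allow adaptive policies and equal or nearly equal laws, and we find the dependence on the number of hidden actions.

**Techniques.** Pairing Chebyshev polynomials with moment matching is standard [11, 12], as is their use for locating a largest eigenvalue [13]. Undoing a noise process through signed combinations of noisier experiments is the idea of zero-noise extrapolation [14]. Our estimator combines these ideas with a fractional-power series for the identity operator, truncated in total degree across all lags.

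## 3 Method

We describe the model, estimate the best expected outcome over hidden actions, and then use this estimate in Q-iteration. Logarithms are natural.

### 3.1 Preliminaries

There are $N$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_j\mathcal A_j$, transition probabilities $P_{\rm env}$, a shared reward $R(s,s')\in[0,1]$ and a discount factor $\gamma<1$. Agent $i$ stores its experiences $(s,a_i,s',r)$ in order in a buffer $\mathcal D_i$. We assume that every state is visited infinitely often, possibly through resets.

Let $Q^*$ be the optimal joint Q-function, and let $Q_i^*(s,a_i)=\max_{\boldsymbol a_{-i}}Q^*(s,a_i,\boldsymbol a_{-i})$. The laws $P_{\rm env}(\cdot|s,a_i,\boldsymbol a_{-i})$ at the maximizers are the ***ideal transition probabilities***. For $g:\mathcal S\to[0,1]$, define

$$\sigma(s,a_i;g)=\max_{\boldsymbol a_{-i}}\langle P_{\rm env}(\cdot|s,a_i,\boldsymbol a_{-i}),g\rangle .$$

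Maximizing the Bellman equation over $\boldsymbol a_{-i}$ shows, as in [1, 4], that $Q_i^*$ is the fixed point of the monotone $\gamma$-contraction

$$(\mathcal TQ)(s,a_i)=\frac{\sigma(s,a_i;g_{s,Q})}{1-\gamma},\qquad g_{s,Q}(s')=(1-\gamma)\Big(R(s,s')+\gamma\max_{a_i'}Q(s',a_i')\Big).\tag{1}$$

Fix a state $s$. Let $x_t$ and $y_t$ be the joint action and the next state at its $t$-th visit, and let $\mathcal F_t$ be the entire history before $x_t$ is drawn. Given $\mathcal F_t$,

$$x_t\sim T_t(x_{t-1},\cdot),\qquad y_t\sim P_{\rm env}(\cdot|s,x_t),$$

where $x_0$ is arbitrary and the *exploration kernel* $T_t$ may be any function of $\mathcal F_t$.

Our main example is ***inertia***. Independently of the others, agent $j$ repeats its action from the previous visit to $s$ with probability $\rho_j\in(0,1)$. Otherwise it draws from its current *base policy* $\mu_{j,t}$. Thus

$$T_t=\bigotimes_j\big(\rho_jI+(1-\rho_j)\mathbf 1\mu_{j,t}\big).\tag{2}$$

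The analysis uses only the following property.

**Definition.** Let $p,\lambda\in(0,1]$, let $L\ge1$ be an integer, and let $H\ge1$. A kernel $T$ is *$(p,\lambda,L,H)$-persistent* if it is reversible with respect to a distribution $\mu\ge p$, the eigenvalue $1$ is simple, and all other eigenvalues lie in $[\lambda^{1/L},1-1/H]$.

The $j$-th factor in (2) is reversible with respect to $\mu_{j,t}$ and has eigenvalues $1$ and $\rho_j$. So (2) is persistent whenever

$$\prod_j\mu_{j,t}(a_j)\ge p\ \text{ for all }\boldsymbol a,\qquad \prod_j\rho_j^L\ge\lambda,\qquad H\ge\max_j\frac1{1-\rho_j}.$$

Any positive inertia qualifies with $L=1$.

Put $d(T,T')=\max_x\|T(x,\cdot)-T'(x,\cdot)\|_{\rm TV}$. We measure non-stationarity by the *drift*

$$\Delta_n=\max_s\sum_{t<n}d(T_{t+1},T_t).$$

Under (2), each term is at most $\sum_j\|\mu_{j,t+1}-\mu_{j,t}\|_{\rm TV}$. Redrawing an action therefore contributes no drift.

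### 3.2 Extrapolation to Lag Zero

*How can an agent maximize over actions that it never sees?* Choose positive integers $L,k,D$ and an accuracy $\varepsilon$ such that $1/\varepsilon$ is an integer and $L\varepsilon^2\le1$. Let $\mathcal U=\{0,\varepsilon,\dots,1\}$. Fix $s$, $a_i$, $g$ and a level $u\in\mathcal U$. Agent $i$ can compute

$$z_t=\mathbf 1\{x_{t,i}=a_i\}\,g(y_t),\qquad \xi_t=1+\frac{z_t-u}{\sqrt L}.$$

Given $x_t=x$, their means are

$$h(x)=\mathbf 1\{x_i=a_i\}\langle P_{\rm env}(\cdot|s,x),g\rangle,\qquad G(x)=1+\frac{h(x)-u}{\sqrt L}\ge0 .$$

Since $\max_xh(x)=\sigma(s,a_i;g)$, the function $W=G^L$ exceeds $1$ somewhere exactly when $u<\sigma$. We test this through the moments of $W$.

Write $(1-\zeta)^{-1/L}=\sum_{j\ge0}c_j\zeta^j$, where all $c_j$ are positive. Every persistent kernel satisfies

$$I=\sum_{j\ge0}c_j\,T(I-T^L)^j.\tag{3}$$

The right side contains only positive powers of $T$, and the coefficients do not depend on $T$. This suggests the following estimate of the $q$-th moment of $W$. With $m=qL$, let

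$$Y_{t,q}=\sum_{j_1+\dots+j_m\le D}\ \sum_{0\le l_r\le j_r}\ \prod_{r=1}^m\Big[c_{j_r}(-1)^{l_r}\binom{j_r}{l_r}\,\xi_{t+r+L(l_1+\dots+l_r)}\Big],\qquad Y_{t,0}=1.\tag{4}$$

Let $C_k$ be the Chebyshev polynomial of the first kind, and expand $C_k(2v-1)=\sum_{q=0}^k\alpha_qv^q$. Put $B=4\cdot64^D$, and let $Z_t$ be $\sum_q\alpha_qY_{t,q}$ clipped to $[-B,B]$.

**Lemma 1.** *Suppose that $(x_t)$ is a stationary Markov chain with a $(p,\lambda,L,H)$-persistent kernel, and that*

$$k\ge(L\varepsilon^2)^{-1/4}\log\frac{10}p,\qquad D\ge\frac{2k}\lambda\log\frac{400}\lambda.\tag{5}$$

*Then $\mathbb EZ_t\le3/2$ if $u\ge\sigma$, and $\mathbb EZ_t\ge7/2$ if $\sigma-2\varepsilon\le u\le\sigma-\varepsilon$.*

*Proof.* See Appendix A. $\square$

Accordingly, from the first $n$ visits to $s$ we define

$$\hat\sigma(s,a_i;g)=\max\Big\{u\in\mathcal U:\ \frac1n\sum_{t=1}^{n-L(k+D)}Z_t>\frac52\Big\},\qquad\max\emptyset=0.\tag{6}$$

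### 3.3 LZQ

LZQ replaces $\sigma$ by $\hat\sigma$ in (1). Rewards of transitions absent from the buffer are set to zero, which does not affect (6).

---
**Algorithm 1.** LZQ for agent $i$

1. Take from $\mathcal D_i$ the first $n$ visits to each state, and set $Q_i=0$.
2. Repeat $\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$ times:
   - For all $s$, round $g_{s,Q_i}$ down to a function $g_s\in\mathcal U^{\mathcal S}$.
   - For all $s,a_i$, set $Q_i(s,a_i)=\hat\sigma(s,a_i;g_s)/(1-\gamma)$.
3. Return $Q_i$ and its greedy policy.
4. Optionally, let $\hat P_i(\cdot|s,a_i)$ maximize $\langle P,g_{s,Q_i}\rangle$ over distributions $P$ satisfying $\langle P,g\rangle\le\hat\sigma(s,a_i;g)+2\varepsilon$ for all $g\in\mathcal U^{\mathcal S}$. Choose it arbitrarily if there is no such $P$.

---

Dynamic programming over the factor index, the time offset and the degree used evaluates (4) with a number of operations polynomial in $L,k,D$. No table is indexed by joint actions. Step 4 has exponentially many constraints, but values and policies do not need it.

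**Theorem 1.** *Assume (5), and put $b=\lceil H\log(8B/p)\rceil$ and $w=b+L(k+D)$. In every environment, outside an event of probability at most*

$$\delta_n=|\mathcal S||\mathcal A_i|(1+1/\varepsilon)^{|\mathcal S|+1}\exp\Big(-\frac n{512B^2w^3}\Big),$$

*the following implication holds. If $T_1,\dots,T_n$ are $(p,\lambda,L,H)$-persistent at every state and $8Bw^2(1+\Delta_n)\le n$, then for all $s$, $a_i$ and $g\in\mathcal U^{\mathcal S}$,*

$$0\le\sigma(s,a_i;g)-\hat\sigma(s,a_i;g)\le2\varepsilon,\qquad0\le Q_i^*(s,a_i)-Q_i(s,a_i)\le\frac{4\varepsilon}{(1-\gamma)^2}.\tag{7}$$

*Proof.* See Appendix A. $\square$

Take the smallest $k$ and $D$ allowed by (5), and suppose $\Delta_n\le\Delta$. For failure probability $\delta$, it then suffices that

$$n\ge(H+L)^3\Big(\frac{10}p\Big)^{O_\lambda((L\varepsilon^2)^{-1/4})}\Big(|\mathcal S|\log\frac2\varepsilon+\log\frac{|\mathcal A_i|}\delta+\Delta\Big).$$

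The constant in the exponent depends on $\lambda$ alone. For example, let the base policies be uniform and let $\rho_j=1-1/H$ with $H\ge2$. We may take $p=1/|\mathcal A|$, $L=\min(\lfloor H\rfloor,\varepsilon^{-2})$ and $\lambda=4^{-N}$, which gives

$$n=\tilde O(|\mathcal S|H^3)\cdot|\mathcal A|^{O_N(1+(H\varepsilon^2)^{-1/4})}.\tag{8}$$

*What if the agent knows none of these parameters?* For $n\ge16$, put $\nu=\log\log n$ and use

$$L=1,\qquad D=\Big\lceil\frac{\log n}\nu\Big\rceil,\qquad k=\Big\lceil\frac{\log n}{\nu^2}\Big\rceil,\qquad\frac1\varepsilon=\Big\lceil\frac{\log^2n}{\nu^8}\Big\rceil.\tag{9}$$

**Theorem 2.** *Suppose that, for some unknown positive constants $c,\lambda,H,\beta$, almost surely every $T_t$ is $((\log(t+2))^{-c},\lambda,1,H)$-persistent and $\Delta_n=O(n^{1-\beta})$. Then in every finite stochastic environment, LZQ with (9) almost surely satisfies the following as $n\to\infty$.*

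1. *$\|Q_i-Q_i^*\|_\infty\le(\log n)^{-2+o(1)}$.*
2. *Every limit point of $\hat P_i(\cdot|s,a_i)$ is a convex combination of ideal transition probabilities. In particular, $\hat P_i$ converges to them wherever they are unique.*
3. *If the optimal joint policy is unique, the greedy policy of each agent that runs LZQ equals its component of that policy for all sufficiently large $n$.*

*Proof.* See Appendix A. $\square$

The base policies need not converge, and the teammates need not run LZQ. The hypotheses can be met by purely local choices. At each state, let agent $j$ average the actions recommended so far by any learning rule. Let it mix this average with the uniform policy, giving the latter weight $1/\log(t+2)$, and use any $\rho_j\in(0,1)$. Then the kernels are persistent as required, and $\Delta_n=O(\log n)$.

### 3.4 Assumptions

Neither inertia nor the drift condition can simply be dropped. Let $\mathcal S=\{0,1\}$ and $R(s,s')=s'$. Consider two environments in which the probability of $s'=1$, from either state, is

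$$\begin{pmatrix}1&0\\3/4&0\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1/2&1/2\\3/4&0\end{pmatrix}.$$

Agent 1 chooses the row. Each environment has a unique optimum, and the two optima lie in different rows. If agent 2 plays independent uniform actions, the buffer of agent 1 has the same law in both, whatever agent 1 does. Agent 2 can also produce such actions with inertia $0<\rho_2\le1/3$, by using a base policy that gives its previous action probability $(1/2-\rho_2)/(1-\rho_2)\ge1/4$. If agent 1 has inertia and a uniform base policy, only the drift condition then fails.

The next result explains why I2Q needs no inertia. It is a form of the classical criterion for identifying finite mixtures [15]. Call a behavior *covering* if, almost surely, every joint action has positive lower frequency among the visits to every state.

**Theorem 3.** *Let $\mathcal K$ be a known set of distributions on $\mathcal S$. The function $\sigma$ can be estimated consistently from $\mathcal D_i$, for all environments whose transition laws lie in $\mathcal K$ and all covering behaviors, if and only if $\mathcal K$ is linearly independent.*

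*Proof.* See Appendix A. $\square$

Deterministic environments correspond to the set of point masses. This set is a basis, so not even one stochastic law can be added to it without some assumption on behavior.

Uniqueness of the optimal joint policy, also assumed in [1], is used only in part 3 of Theorem 2. If the agents know an order, it can be removed by committing one at a time. An agent fixes its greedy policy, becomes part of the environment, and the others collect new data. Suppose that Theorem 1 applies in each round with value error at most $e$. The committed action then has a completion whose $Q^*$-value is within $e$ of the best. Each round thus lowers the optimal value by at most $e/(1-\gamma)$, and the final policy is $Ne/(1-\gamma)$-optimal.

## 4 Matrix Games

Matrix games with random outcomes show that the exponent in (8) cannot be improved by more than a constant factor. This holds even when the learner knows how its teammate explores.

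**Theorem 4.** *There is an absolute constant $K_0$ with the following property. Let $H>1$, $\varepsilon>0$, $H\varepsilon^2\le1/256$ and $K\ge K_0(H\varepsilon^2)^{-3}$. There are two environments with two states, two agents, $|\mathcal A_1|=2$ and $|\mathcal A_2|=K$ such that:*

1. *In each, the optimal joint action beats every other joint action by at least $\varepsilon$ in $Q^*$.*
2. *Let both agents use inertia $1-1/H$, with uniform base policies and uniform initial actions. After*

$$n\le K^{(H\varepsilon^2)^{-1/4}/20}$$

*timesteps, every rule based on $\mathcal D_1$ selects a non-optimal action with probability at least $1/3$ in one of the environments.*

*Proof.* See Appendix A. $\square$

For fixed $N$ and $\gamma$, (8) and Theorem 4 give the exponent $\Theta(1+(H\varepsilon^2)^{-1/4})$. When $H\varepsilon^2>1/256$, a constant exponent is necessary because the best joint action must be tried. At constant inertia the cost is $|\mathcal A|^{\Theta(1/\sqrt\varepsilon)}$, which is polynomial in $|\mathcal A|$ for every fixed accuracy. The exponent stays bounded as $\varepsilon\to0$ exactly when actions are held for $\Omega(\varepsilon^{-2})$ visits.

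## 5 Closing Remarks

Arbitrarily weak inertia makes the ideal transition probabilities learnable off-policy in every finite stochastic environment, and the holding time determines the exponent of the sample complexity.

The results are theoretical and tabular, and we report no experiments. The constants are large. We have not optimized the dependence on $\lambda$ and $\gamma$, or the factor $H^3$. The lower bound concerns large action sets and does not rule out faster convergence in a fixed environment. Finally, our inertia links successive visits to the same state. Whether repeating actions across successive timesteps also suffices remains open.

## A Proof

### A.1 Lemma 1

In both cases $u\ge\sigma-2\varepsilon$. Since $\varepsilon\le L^{-1/2}$, we have

$$0\le G\le1+2/L,\qquad\mathbb E[\xi_t^2\mid x_t]\le1+5/L.\tag{10}$$

All roots of $C_k(2v-1)$ are positive, so its coefficients alternate in sign and $\sum_q|\alpha_q|=|C_k(-3)|\le6^k$. For $1\le q\le k$ and $m=qL$, put

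$$\kappa_d=\sum_{j_1+\dots+j_m=d}\ \prod_rc_{j_r}=\binom{d+q-1}d,$$

the $d$-th coefficient of $(1-\zeta)^{-q}$.

*Truncation.* Regard $G$ as a multiplication operator on $L^2(\mu)$. In (4), successive time indices differ by $1+Ll_r\ge1$, and the $\xi$'s are independent given the chain. Summing over the $l_r$ gives

$$\mathbb EY_{t,q}=\sum_{j_1+\dots+j_m\le D}\Big(\prod_rc_{j_r}\Big)\big\langle\mathbf 1,\ T(I-T^L)^{j_1}G\cdots T(I-T^L)^{j_m}G\,\mathbf 1\big\rangle_\mu .$$

The operator $T$ is self-adjoint, $\|T\|=1$ and $\|I-T^L\|\le1-\lambda$. So the unrestricted sum converges absolutely, and by (3) it equals $\mathbb E_\mu G^m=\mathbb E_\mu W^q$. Using $\|G\|^m\le e^{2q}$ and $1-\lambda\le(1-\lambda/2)^2$,

$$|\mathbb EY_{t,q}-\mathbb E_\mu W^q|\le e^{2q}\sum_{d>D}\kappa_d(1-\lambda)^d\le e^{2q}\Big(1-\frac\lambda2\Big)^D\Big(\frac2\lambda\Big)^q\le\Big(\frac{2e^2}{400}\Big)^k,$$

where the last step uses (5). Hence $Z'=\sum_q\alpha_qY_{t,q}$ satisfies

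$$|\mathbb EZ'-\mathbb E_\mu C_k(2W-1)|\le(12e^2/400)^k\le1/4 .$$

*Clipping.* The absolute values of the coefficients in (4) sum to $\sum_{d\le D}2^d\kappa_d\le2^D\binom{D+q}q\le4^D2^k$. By (10), each product of $\xi$'s has $L^2$ norm at most $e^{5k/2}$. Since (5) gives $D\ge8k$,

$$\|Z'\|_2\le(12e^{5/2})^k4^D\le8^D.$$

Clipping therefore changes the mean by at most $\mathbb E Z'^2/B\le1/4$. Altogether,

$$|\mathbb EZ_t-\mathbb E_\mu C_k(2W-1)|\le1/2.\tag{11}$$

*Separation.* If $u\ge\sigma$, then $W\in[0,1]$, so $C_k(2W-1)\le1$. If $u\le\sigma-\varepsilon$, put $\eta=\varepsilon\sqrt L\le1$. At a maximizer of $h$ we have $W\ge1+\eta$, and thus

$$C_k(2W-1)\ge C_k(1+2\eta)\ge\tfrac12(1+2\sqrt\eta)^k\ge\tfrac12e^{k\sqrt\eta}\ge5/p .$$

This point has mass at least $p$. Elsewhere $C_k(2W-1)\ge-1$, because $W\ge0$. So $\mathbb E_\mu C_k(2W-1)\ge4$. Both claims now follow from (11). $\square$

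### A.2 Theorem 1

We may assume $n\ge8Bw^2$. Fix $s$, $a_i$, $g\in\mathcal U^{\mathcal S}$ and a level $u\in\mathcal U$ that falls in one of the two cases of Lemma 1.

*Freezing the kernel.* For $b<t\le n-L(k+D)$, put $\tau=t-b+1$. There are $n-w$ such $t$. The variable $Z_t$ depends only on visits $t+1,\dots,\tau+w-1$. Let $e_t$ be the mean that $Z_t$ would have, given $\mathcal F_\tau$, if $T_\tau$ were used at all visits from $\tau$ on. Put

$$U_t=\sum_{r=\tau}^{\tau+w-1}d(T_r,T_\tau)\in[0,w].$$

Each increment of the drift enters at most $w$ windows, and at most $w$ times in each. So $\sum_tU_t\le w^2\Delta_n$.

For $\tau\le r\le\tau+w$, let $M_r$ be the mean of $Z_t$ when the actual visits before $r$ are kept and the remaining ones are generated with $T_\tau$. Then $M_r$ is $\mathcal F_r$-measurable, $|M_r|\le B$, $M_\tau=e_t$ and $M_{\tau+w}=Z_t$. The actual and frozen conditional laws of $(x_r,y_r)$ differ by at most $d(T_r,T_\tau)$ in total variation. Hence $|\mathbb E[M_{r+1}\mid\mathcal F_r]-M_r|\le2B\,d(T_r,T_\tau)$. Summing over $r$,

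$$|\mathbb E[Z_t\mid\mathcal F_\tau]-e_t|\le2B\,\mathbb E[U_t\mid\mathcal F_\tau].\tag{12}$$

*Concentration.* Let $X_t=\pm(Z_t-e_t)-2BU_t$, with the plus sign if $u\ge\sigma$ and the minus sign otherwise. This variable is $\mathcal F_{\tau+w}$-measurable and lies in an interval of length at most $4Bw$. By (12), $\mathbb E[X_t\mid\mathcal F_\tau]\le0$. Hoeffding's lemma gives $\mathbb E[e^{\theta X_t}\mid\mathcal F_\tau]\le e^{2\theta^2B^2w^2}$ for $\theta\ge0$.

Iterate this bound along each residue class of $t$ modulo $w$, and combine the $w$ classes by Hölder's inequality. We obtain $\mathbb Ee^{\theta\sum_tX_t}\le e^{2\theta^2B^2w^3n}$, and so

$$\Pr\Big(\sum_tX_t\ge\frac n8\Big)\le\exp\Big(-\frac n{512B^2w^3}\Big).$$

A union bound over $s,a_i,g,u$ gives an exceptional event of probability at most $\delta_n$. We work outside it and assume the hypotheses of the implication.

*The test.* A persistent kernel satisfies the standard spectral bound

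$$\|T^b(x,\cdot)-\mu\|_{\rm TV}\le\tfrac12p^{-1/2}e^{-b/H}\le\frac1{16B}.$$

So $e_t$ is within $1/8$ of the stationary mean under $T_\tau$. By Lemma 1, $e_t\le13/8$ in the first case and $e_t\ge27/8$ in the second. Also,

$$bB+4w+2Bw^2\Delta_n\le2Bw^2(1+\Delta_n)\le n/4 .$$

Including its first $b$ terms, the sum in (6) is therefore at most

$$\tfrac{13}8n+\tfrac18n+bB+2Bw^2\Delta_n\le2n$$

in the first case. In the second case it is at least

$$\tfrac{27}8(n-w)-\tfrac18n-bB-2Bw^2\Delta_n\ge3n .$$

No level $u\ge\sigma$ passes the test, so $\hat\sigma\le\sigma$. If $\sigma\ge\varepsilon$, some level in $[\sigma-2\varepsilon,\sigma-\varepsilon]$ passes, so $\hat\sigma\ge\sigma-2\varepsilon$. If $\sigma<\varepsilon$, this inequality is trivial. The first part of (7) follows.

*Q-iteration.* All iterates lie in $[0,1/(1-\gamma)]$. The first part of (7) holds for all grid functions at once, so it applies to those chosen by the algorithm. Including rounding, each update $Q\mapsto Q^+$ satisfies

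$$\mathcal TQ-\frac{3\varepsilon}{1-\gamma}\le Q^+\le\mathcal TQ .$$

By monotonicity, all iterates are at most $Q_i^*$. By contraction, the error after $J$ updates is at most $\gamma^J/(1-\gamma)+3\varepsilon/(1-\gamma)^2$. The number of updates in Algorithm 1 ensures $\gamma^J\le\varepsilon$. $\square$

### A.3 Theorem 2

Apply Theorem 1 with $p=(\log(n+2))^{-c}$. Under (9), $k\sqrt\varepsilon\sim\nu^2$, while $\log(10/p)=O(\nu)$, and $D/k\to\infty$. So (5) holds for large $n$. Moreover $B=n^{o(1)}$ and $w=O(\log n)$. Hence $\sum_n\delta_n<\infty$, and $8Bw^2(1+\Delta_n)\le n$ eventually. By the Borel–Cantelli lemma, almost surely (7) holds for all large $n$. This proves part 1.

For part 2, we may assume that $R$ vanishes on impossible transitions. Every possible transition $s\to s'$ eventually appears in the buffer. Otherwise $\hat\sigma(s,a_i;\mathbf 1_{s'})=\hat\sigma(s,a_i;0)=0$ for all $a_i$ and all large $n$, contradicting (7). Thus the objective in step 4 converges to $g^*=g_{s,Q_i^*}$.

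Let $\mathcal C$ be the convex hull of the laws $P_{\rm env}(\cdot|s,a_i,\boldsymbol a_{-i})$. By (7), every member of $\mathcal C$ is feasible in step 4. By (7) and rounding, every feasible $P$ satisfies $\langle P,g\rangle\le\sigma(s,a_i;g)+3\varepsilon$ for all $g\in[0,1]^{\mathcal S}$. By the separating hyperplane theorem, each limit point of $\hat P_i$ lies in $\mathcal C$. It also maximizes $\langle\cdot,g^*\rangle$ over $\mathcal C$. Since $\langle P_{\rm env}(\cdot|s,\boldsymbol a),g^*\rangle=(1-\gamma)Q^*(s,\boldsymbol a)$, it is a convex combination of ideal transition probabilities.

For part 3, uniqueness makes agent $i$'s component of the optimal joint action the only maximizer of $Q_i^*(s,\cdot)$. Part 1 then gives the claim. $\square$

### A.4 Theorem 3

Suppose that $\mathcal K$ is linearly independent, and hence finite. Choose functions $\psi_P$ with $\langle P',\psi_P\rangle=\mathbf 1\{P'=P\}$ for $P,P'\in\mathcal K$. Put

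$$f_n(P)=\frac1n\sum_{t\le n}\mathbf 1\{x_{t,i}=a_i\}\psi_P(y_t).$$

This differs from the frequency of the event $\{x_{t,i}=a_i,\ P_{\rm env}(\cdot|s,x_t)=P\}$ by an average of bounded martingale differences. By Azuma's inequality, that average is almost surely $o(n^{-1/3})$. Under a covering behavior, $\{P:f_n(P)>n^{-1/3}\}$ is therefore eventually the exact set of laws available at $(s,a_i)$. This set determines $\sigma$.

Conversely, the coefficients of a linear dependence among distributions sum to zero. So a dependence gives disjoint nonempty finite sets $\mathcal K^+,\mathcal K^-\subset\mathcal K$ and positive probability weights on them that produce the same mixture. Their convex hulls differ, because their sets of extreme points are disjoint. Hence some $g\in[0,1]^{\mathcal S}$ has different maxima over the two sets.

Give a teammate the action set $\mathcal K^+\times\mathcal K^-$, and let it draw independently from the product weights at every step. In one environment, the next state is drawn from the first coordinate of its action. In the other, it is drawn from the second. With the same resets, $\mathcal D_i$ has the same law in both, while $\sigma$ differs. $\square$

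### A.5 Theorem 4

We first match moments using equal weights.

**Lemma 2.** *Let $0<\eta\le1$ and let $m\ge1$ be an integer. There are lists $v^+,v^-$ of the same length, at most $3m^4e^{m\sqrt{2\eta}}$, with equal power sums of orders $1,\dots,m$. One entry of $v^+$ is $1+\eta$, and all other entries of both lists lie in $[-1,1]$.*

*Proof.* For $\omega=\cos\varphi$, let $X_j(\omega)$ be the list of the numbers $\cos((\varphi+2\pi l)/j)$, $0\le l<j$. The sum of $C_r$ over this list is $jC_{r/j}(\omega)$ if $j\mid r$, and $0$ otherwise.

Put $\Gamma=C_m(1+\eta)\le e^{m\sqrt{2\eta}}$ and $M=\lceil\Gamma m^2\rceil$. Let $v^+$ consist of $1+\eta$ and $M$ copies of $X_j(-\omega_j)$ for each $j\le m$. Let $v^-$ consist of $1$ and $M$ copies of each $X_j(\omega_j)$. Since $C_q$ has the parity of $q$, the sums of $C_r$ over the two lists agree exactly when

$$\omega_r=\frac{C_r(1+\eta)-1}{2Mr}-\sum_{q\mid r,\ q\ge3\text{ odd}}\frac{C_q(\omega_{r/q})}q .$$

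Use this equation to define $\omega_1,\dots,\omega_m$ in turn. For odd $q$ and $|\omega|\le1$ we have $|C_q(\omega)|\le q|\omega|$. Also $\sum_{q\ge3\text{ odd}}q^{-2}<1/4$. By induction,

$$|\omega_r|\le\frac\Gamma{2M}+\frac{\Gamma r^2}{4M}\le\frac{\Gamma r^2}M\le1,$$

so the lists are well defined. Their common length is $1+Mm(m+1)/2\le3\Gamma m^4$. They give equal sums for $C_0,\dots,C_m$, and hence for all polynomials of degree at most $m$. $\square$

*Construction.* Put

$$\theta=\frac1{8\sqrt H},\qquad\eta=16\varepsilon\sqrt H\le1,\qquad m=\Big\lfloor\frac{\log K}{2\sqrt{2\eta}}\Big\rfloor .$$

Then $e^{m\sqrt{2\eta}}\le\sqrt K$ and $\eta^{-2}\le K^{1/3}$. For large $K_0$ we have $m\ge1$ and $4m^4\le K^{1/3}\log^4K\le\sqrt K$. The lists of Lemma 2 thus have length at most $K-1$. Pad them with zeros to that length.

Let $\mathcal S=\{0,1\}$, $R(s,s')=s'$, $\mathcal A_1=\{\text{safe},\text{risky}\}$ and $\mathcal A_2=\{0,\dots,K-1\}$. In environment $\pm$, the probability of $s'=1$ from either state is

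| | $a_2=0$ | $a_2\ge1$ |
|---|---|---|
| safe | $\frac12+\theta(1+\eta/2)$ | $\frac12$ |
| risky | $\frac12$ | $\frac12+\theta v^\pm_{a_2}$ |

All entries lie in $[1/4,3/4]$, and $Q^*$ equals this table plus a constant. The optimum is in the risky row in environment $+$ and in the safe row in environment $-$. In both, its margin is $\theta\eta/2=\varepsilon$. This proves part 1.

*Indistinguishability.* Generate the sequences of visits to the two states independently in advance. The first $n$ timesteps are a function of the first $n$ entries of these sequences. Split each sequence into runs at the times when agent 2 redraws its action. Run lengths are geometric with mean $H$, and the actions of agent 2 in different runs are independent and uniform.

Reveal the first $n$ runs of each sequence to agent 1, including their lengths but not the actions of agent 2. The lengths and the actions of agent 1 have the same law in both environments. Given them, the outcomes of different runs are independent.

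Consider a run of length $\ell$ in which agent 1 plays risky at the set of positions $I$. Encode the outcomes as $\chi_t=2y_t-1$. The term $a_2=0$ is the same in both environments. So the difference of the two densities, relative to the uniform law on $\{\pm1\}^\ell$, is

$$\sum_{J\subseteq I}d_{|J|}\prod_{t\in J}\chi_t,\qquad d_j=\frac1K\sum_{a_2\ge1}\big[(2\theta v^+_{a_2})^j-(2\theta v^-_{a_2})^j\big].$$

Here $d_j=0$ for $j\le m$, and $|d_j|\le2(4H)^{-j/2}$ for all $j$. By the Cauchy–Schwarz inequality and Parseval's identity, the total variation distance for this run is at most

$$\Big(\sum_{j>m}\binom\ell j(4H)^{-j}\Big)^{1/2}.$$

For the geometric length, $\mathbb E\binom\ell j=(1-1/H)^{j-1}H^j\le H^j$ when $j\ge1$. By Jensen's inequality, the expected distance per run is at most $(\sum_{j>m}4^{-j})^{1/2}\le2^{-m}$. The two laws of $\mathcal D_1$ are therefore within $2n2^{-m}$ in total variation.

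Since $2\sqrt{2\eta}=8\sqrt2\,(H\varepsilon^2)^{1/4}$ and $(\log2)/(8\sqrt2)>0.06$, we have $2^m\ge\frac12K^{0.06(H\varepsilon^2)^{-1/4}}$. For $n$ as in the theorem and large $K_0$,

$$2n2^{-m}\le4K^{-0.01(H\varepsilon^2)^{-1/4}}\le4K^{-0.04}\le1/3 .$$

The error probabilities of any rule in the two environments thus sum to at least $2/3$. This proves part 2. $\square$
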